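# Secure Data Reconstruction under Interior Attacks: A Polylogarithmic Gap Between ℓ₁ and Brute Force

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many falsified entries can be removed from a trajectory of a linear time-invariant system when the attack avoids the two ends of the record. Consider systems with $q$ channels, $m\ge1$ inputs and order at most $n$, where $m/q$ is bounded away from one and $\nu=\lfloor n/m\rfloor$ is large. On the best such system, brute force corrects $\Theta(q\nu)$ entries. We ask whether the $\ell_1$ relaxation can do the same. With $x=2+(\ln\nu)/q$, we prove that it corrects only $O(q\nu/x^{0.208})$ entries on every system, and that it corrects $\Omega(q\nu/(x\ln x))$ entries on some system. For a fixed number of channels, the relaxation therefore loses a polylogarithmic factor. The loss is bounded exactly when $q=\Omega(\ln\nu)$. Finally, the obstruction extends to noisy data: on long records, any decoder with bounded $\ell_2$ noise gain tolerates only $O(q\nu/x^{0.442})$ false entries.

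## I. Introduction

A data-driven controller is only as reliable as the trajectories it receives. Yan, Markovsky and Lygeros [1] proposed to clean these trajectories with a Hankel matrix of offline data. They gave a brute force algorithm, an $\ell_1$ relaxation, and sufficient conditions for each. They also showed that a system with $p$ outputs cannot guarantee the correction of more than $p/2$ false entries.

That bound does not involve the system order, because its proof attacks the last sample, which no later sample can contradict. Inside the record, the memory of the system provides many more checks, and brute force can correct a number of entries proportional to the order. This raises a question: *can the $\ell_1$ relaxation also turn memory into resilience at a linear rate?*

Existing results do not decide this. The recovery conditions in [2] concern a fixed set of attacked sensors. For unstructured random codes, $\ell_1$ decoding corrects a constant fraction of errors [3]. The Toeplitz result in [4] fixes the number of unknowns. Random convolutions and stacked Hadamard transforms have guarantees with logarithmic losses [5], [6], and such losses are necessary for particular random ensembles [6], [7]. These bounds do not exclude a well-designed system.

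The closest deterministic obstructions come from harmonic analysis. Bourgain's argument, presented in [8], finds a coset of a large subgroup in every dense set of Walsh functions. Fournier and Pigno [9] and Hare [10] showed that $\Lambda(p)$ sets contain no high-dimensional parallelepipeds. We borrow the use of parallelepipeds. Those results concern spans of characters, whereas a system has a vector-valued frequency response and an attack has finite duration.

Our contributions are two-fold. Let $\nu$ and $x$ be as in the abstract.

1) For large $x$, every system with an input has a trajectory whose $\ell_1$ mass lies almost entirely on $q\nu/x^{0.208}$ interior entries. This defeats the relaxation. The $\ell_2$ version limits every noise-robust decoder. No genericity, stability or controllability is assumed.

2) For $m/q$ bounded away from one and $\nu$ large, we construct systems on which the relaxation corrects $\Omega(q\nu/(x\ln x))$ interior entries with bounded noise gain.

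For example, with one input, one output and large order $n$, brute force corrects $n$ interior entries on the best system. The best value for the relaxation lies between $cn/(\ln n\ln\ln n)$ and $Cn/(\ln n)^{0.208}$.

Section II gives preliminaries, and Section III formulates the problem. Sections IV and V prove the two contributions. Section VI concludes.

## II. Preliminaries

We use the behavioral notation of [1]. Let $\mathscr L(q,m,n)$ be the class of linear time-invariant (LTI) systems with $q$ channels, $m$ inputs and order at most $n$. Throughout, $1\le m<q$, $n\ge m$, and
$$p=q-m,\qquad \nu=\lfloor n/m\rfloor,\qquad x=2+\frac{\ln\nu}{q}.$$
The trajectories of $\mathscr B$ on $[1,L]$ form a subspace $\mathscr B|_L\subseteq\mathbb R^{qL}$. Under generalized persistency of excitation, it is the image of the offline Hankel matrix [1, Lemma 1]. All our results therefore apply to the data-driven programs.

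An *entry* is a pair of a channel and a time. We write $y|_S$ for $y$ with its entries outside $S$ set to zero, and $T_{S,S'}$ for a submatrix of $T$. Unmarked norms are Euclidean or spectral. The circle $\mathbb R/2\pi\mathbb Z$ carries its uniform probability measure, and $\hat h(\omega)=\sum_t h(t)e^{-i\omega t}$. The positive constants $c,C$ may change between occurrences, but never depend on $q,m,n,L$.

We use one standard fact. Let $H$ be a real $q\times m$ filter supported on $\nu+1$ consecutive times, with $\hat H$ of rank $m$ at some frequency. Then the signals $H*v$ form a system in $\mathscr L(q,m,n)$.

**Lemma 1.** For every $\mathscr B\in\mathscr L(q,m,n)$, there is a nonzero $g:\mathbb Z\to\mathbb R^q$, supported in $[0,\nu]$, such that the restriction of $g*v$ to $[1,L]$ lies in $\mathscr B|_L$ for all $L$ and all $v:\mathbb Z\to\mathbb R$.

*Proof.* Take a state-space representation of dimension at most $n$. Since $m(\nu+1)>n$, some nonzero input of length $\nu+1$ steers the zero state back to zero. Let $g$ be the resulting trajectory, and use linearity and time invariance. ∎

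## III. Interior-Attacked Scenario

### A. Interior-attacked model

Given a margin $\tau$, an entry is *interior* if its time lies in $(\tau,L-\tau]$. We receive
$$w=\bar w+f+\eta,\qquad \bar w\in\mathscr B|_L.\tag{1}$$
Here $\eta$ is noise, and the attack $f$ takes arbitrary values on an unknown set $\mathcal C$ of at most $k$ interior entries. In this model, the two programs of [1] are
$$\min_{\tilde w\in\mathscr B|_L,\ \mathcal S}\ \|(w-\tilde w)|_{\mathcal S^c}\|_2\quad\text{s.t. }\mathcal S\text{ is interior},\ |\mathcal S|\le k,\tag{2}$$
$$\min_{\tilde w\in\mathscr B|_L}\ \|w-\tilde w\|_1.\tag{3}$$

**Definition 1.** A program *corrects $k$ entries* on $\mathscr B$ if, for some $\tau$ and all $L$, every minimizer has $\tilde w=\bar w$ whenever (1) holds with $\eta=0$. Let $K_0$ and $K_1$ be the largest such $k$ for (2) and (3), respectively, over all $\mathscr B\in\mathscr L(q,m,n)$.

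**Definition 2.** A decoder is any map $w\mapsto\tilde w$. It has *$\ell_r$ gain $Q$ against $k$ entries* if $\|\tilde w-\bar w\|_r\le Q\|\eta\|_r$ whenever (1) holds.

### B. The brute force algorithm

The following benchmark is a coarse real version of the free-distance bounds for convolutional codes [11].

**Proposition 1.** We have $K_0\ge\lfloor((p+1)(\nu+1)-1)/2\rfloor$. If $L>2\tau+\nu$ and $2k\ge q(\nu+1)$, no decoder recovers $\bar w$ from all noiseless records. In particular, $K_0,K_1<q(\nu+1)/2$.

*Proof.* Suppose $2k\ge q(\nu+1)$. Shift $g$ into the interior and write $g=f_1-f_2$, with each $f_i$ supported on at most $k$ interior entries. The record $f_1=g+f_2$ has two explanations.

For the lower bound, let $V\in\mathbb R^{q\times m}$ have every $m$ rows independent. Consider the system $y_a=h_a*(Vv)_a$, $a=1,\dots,q$, where $h_a$ lists the coefficients of $(1-az)^\nu$. Let $\tau=n$, and let $y\ne0$ be a trajectory that vanishes on both margins.

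On $[1-\nu,\tau]$, the sequence $(Vv)_a$ is $a^t$ times a polynomial of degree less than $\nu$. Any $m+1$ of these sequences satisfy a linear relation with all coefficients nonzero. The interval has at least $(m+1)\nu$ points, so independence of exponential polynomials forces $v=0$ there. The same holds at the other end, and we may extend $v$ by zero.

At least $p+1$ of the sequences $(Vv)_a$ are nonzero. For each of them, the generating polynomial of $y_a$ has a positive root of multiplicity at least $\nu$. By Descartes' rule, it has at least $\nu+1$ terms. Thus $y$ has at least $(p+1)(\nu+1)$ nonzero entries. On the other hand, the error of (2) on noiseless data is a trajectory supported on at most $2k$ interior entries. ∎

## IV. Limits of Convex and Noise-Robust Solutions

We first find many frequencies at which the system has a wave packet with nearly the same envelope. Adding the packets at the vertices of a cube of such frequencies then produces a concentrated trajectory.

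In this section, $r\in\{1,2\}$ and $|\cdot|$ denotes the $\ell_r$ norm on $\mathbb C^q$. We put
$$B=\ln x,\qquad I=\{t\in\mathbb Z:|t|\le\nu B^2/4\}.$$
Note that $\nu\ge e^{x-2}$.

### A. Wave packets with a common envelope

**Lemma 2.** Let $x$ exceed a sufficiently large absolute constant, and let $g$ be as in Lemma 1. There are a set $A$ of frequencies with $|A|\ge\exp(-CqB^2)$ and a function $\Psi:\mathbb Z\to\mathbb C^q$ supported in $I$ such that:

1. $|\Psi(t)|\le C$ for all $t$, and $\|\Psi\|_r^r\ge c\nu$.
2. For each $\omega\in A$, some complex sequence $v$ satisfies $(g*v)(t)=e^{i\omega t}W_\omega(t)$ with $\|W_\omega-\Psi\|_r\le x^{-2}\|\Psi\|_r$.

*Proof.* Put
$$\psi(t)=e^{-t^2/(2B^2\nu^2)},\qquad G(z)=\sum_{s=0}^{\nu}g(s)\psi(s)z^s,\qquad \xi_t=\frac{t}{B^2\nu^2}.$$
Let $z=e^{-i\omega}$ with $G(z)\ne0$. The choice $v(t)=e^{i\omega t}\psi(t)/|G(z)|$ gives
$$W_\omega(t)=\psi(t)\,G(ze^{\xi_t})/|G(z)|.$$

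*Step 1: local growth of $G$.* The function $\ln|G|$ is subharmonic on $\mathbb C$ and is at most $\nu\ln^+|z|+O(1)$. By the Riesz–Hadamard representation [12, Ch. 4], it equals a constant plus $\int(\ln|z-\alpha|-\ln^+|\alpha|)\,d\mu(\alpha)$, for a positive measure $\mu$ of mass at most $\nu$. Hence, for $u\in\mathbb C$,
$$\ln\frac{|G(z(1+u/\nu))|}{|G(z)|}=\int\ln|1+u\zeta|\,d\mu(\alpha),\qquad \zeta=\frac{z}{\nu(z-\alpha)}.\tag{4}$$

Uniformly in $\alpha$, we have
$$\int\Big(|\operatorname{Re}\zeta|+|\zeta|^2\mathbf 1_{|\zeta|\le1}+|\zeta|^{1/2}\mathbf 1_{|\zeta|>1}\Big)d\omega\le\frac C\nu,\qquad \int|\zeta|\mathbf 1_{|\zeta|\le1}\,d\omega\le\frac{C\ln\nu}{\nu}.$$
The bound for $\operatorname{Re}\zeta$ follows from the Poisson kernel identity $2\nu\operatorname{Re}\zeta=1+(1-|\alpha|^2)/|z-\alpha|^2$. The other bounds follow from $|\zeta|\le\pi/(\nu\vartheta)$, where $\vartheta$ is the angular distance from $z$ to a point of the unit circle nearest to $\alpha$.

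Let $\beta_\omega=\int_{|\zeta|\le1}\zeta\,d\mu$. By Fubini's theorem and Markov's inequality, on a set of frequencies of measure at least $1/2$,
$$|\operatorname{Re}\beta_\omega|+\int_{|\zeta|\le1}|\zeta|^2d\mu+\int_{|\zeta|>1}|\zeta|^{1/2}d\mu\le C,\qquad|\beta_\omega|\le C\ln\nu.$$
So there is one integer $\beta$, with $|\beta|\le C\ln\nu$, such that $|\beta_\omega-i\beta|\le C$ on a subset $A'$ of measure at least $c/\ln\nu$.

In (4), bound the integrand by $\operatorname{Re}(u\zeta)+|u\zeta|^2/2$ when $|\zeta|\le1$, and by $2|u\zeta|^{1/2}$ otherwise. For $\omega\in A'$, the entire function $F_\omega(u)=e^{-i\beta u}G(z(1+u/\nu))/|G(z)|$ then satisfies
$$|F_\omega(0)|=1,\qquad|F_\omega(u)|\le Ce^{C|u|^2}.\tag{5}$$
Moreover, $W_\omega(t)=\psi(t)e^{i\beta u_t}F_\omega(u_t)$, where $u_t=\nu(e^{\xi_t}-1)$ is real.

*Step 2: times outside $I$.* We claim that, for $\omega\in A'$ and all $t$,
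$$|W_\omega(t)|\le C\psi(t)e^{C\nu^2\xi_t^2}\le C\psi(t)^{1/2}.$$
For $\xi_t\le1$, the first inequality follows from (5) and $|u_t|\le2\nu|\xi_t|$. For $\xi_t>1$, use (5) with $|u|\le2\nu$ to get $|G|\le e^{C\nu^2}|G(z)|$ on the unit circle. Since $\deg G\le\nu$, the maximum principle gives $|G(ze^{\xi_t})|\le e^{\nu\xi_t+C\nu^2}|G(z)|$, which suffices. The second inequality holds because $B$ is large.

Consequently, $\sum_{t\notin I}|W_\omega(t)|^r\le CB\nu e^{-B^2/64}\le x^{-6}\nu$.

*Step 3: times in $I$.* Here $|u_t|\le1/2$. By (5) and Cauchy's estimate, all Taylor coefficients of $F_\omega$ have norm at most $C$. The first $\lceil3\log_2x\rceil$ coefficients therefore determine $F_\omega(u_t)$ up to an error $Cx^{-3}$.

Partition the ball of radius $C$ in $\mathbb C^q$ into at most $(Cx^3)^{2q}$ cells of diameter at most $x^{-3}$. Classify the frequencies in $A'$ by the cells containing these coefficients. There are at most $\exp(CqB^2)$ classes. Since $\ln\ln\nu\le\ln q+B$, the largest class $A$ has the required measure.

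Fix $\omega_*\in A$ and let $\Psi=\mathbf 1_IW_{\omega_*}$. For every $\omega\in A$, we have $|W_\omega(t)-\Psi(t)|\le Cx^{-3}$ on $I$. For $|t|\le\nu$, we have $|u_t|\le2/B^2$, and hence $|\Psi(t)|\ge1/2$. Together with Step 2, this proves both statements. ∎

### B. Performance analysis

For $b\ge0$, define
$$\Lambda(b)=\log_2\int|1+e^{i\theta}|^b\,d\theta=\log_2\frac{\Gamma(b+1)}{\Gamma(b/2+1)^2},$$
$$\gamma(b)=b\Lambda'(b)-\Lambda(b),\qquad \kappa_r(b)=\frac{\Lambda(r)-\Lambda(b)-(r-b)\Lambda'(b)}{r}.$$
The function $\Lambda$ is strictly convex, with $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda(2)=1$. Thus $\gamma(b)>0$ and $0<\kappa_r(b)\le1/2$ for $0<b<r$. Differentiation gives
$$\gamma(1)=\log_2\frac\pi e=0.2088\ldots,\qquad\gamma(2)=\log_2\frac e2=0.4426\ldots$$

**Theorem 1.** Let $0<b<r$, $0<\gamma<\gamma(b)$ and $0<\kappa<\kappa_r(b)$. There is $x_0$, depending only on these parameters, with the following property. Suppose $x\ge x_0$ and $L\ge2\tau+\nu\ln^2x$. Then every $\mathscr B\in\mathscr L(q,m,n)$ has a nonzero $y\in\mathscr B|_L$ and an interior set $\mathcal C$ such that
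$$|\mathcal C|\le q\nu x^{-\gamma},\qquad\|y|_{\mathcal C^c}\|_r\le x^{-\kappa}\|y|_{\mathcal C}\|_r.$$

*Proof.* Take $A$ and $\Psi$ from Lemma 2, and let $d=\lfloor\log_2(x/B^3)\rfloor$. We choose $\theta_1,\dots,\theta_d$ as in Szemerédi's cube lemma [13], with an additional equidistribution requirement. Put
$$A_0=A,\qquad A_j=A_{j-1}\cap(A_{j-1}-\theta_j),\qquad R_j(t)=\prod_{l\le j}|1+e^{i\theta_lt}|.$$
For each of the three pairs $(\phi,a)=(\mathbf 1_I,b)$, $(|\Psi|^r,b)$, $(|\Psi|^r,r)$, let $Z_j=\sum_t\phi(t)R_j(t)^a$. We require
$$|Z_j/Z_{j-1}-2^{\Lambda(a)}|\le1/x,\qquad|A_j|\ge|A_{j-1}|^2/2.\tag{6}$$
If (6) holds up to step $j\le d$, then $Z_j$ is within a factor $2$ of $2^{j\Lambda(a)}Z_0$, so $Z_j\ge c\nu$. Also, since $qx\le2\ln\nu$,
$$|A_j|/2\ge(|A|/2)^{2^j}\ge\exp(-Cqx/B)\ge\nu^{-1/2}.$$

To choose $\theta_j$, let $\chi=\phi R_{j-1}^a$, so that $0\le\chi\le Cx^2$. The function $|1+e^{i\theta}|^a$ is a product of two absolutely convergent binomial series, so its Fourier series converges absolutely. Applying Parseval's identity to each nonconstant term gives
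$$\Big\|\sum_t\chi(t)|1+e^{i\theta t}|^a-2^{\Lambda(a)}Z_{j-1}\Big\|_{L^2(d\theta)}\le C\|\chi\|_2\le Cx\sqrt{Z_{j-1}}.$$
By Chebyshev's inequality, the first condition in (6) holds for all three pairs outside a set of $\theta$ of measure $Cx^4/\nu\le\nu^{-1/2}$. The integral of $|A_{j-1}\cap(A_{j-1}-\theta)|$ over the remaining $\theta$ is at least
$$|A_{j-1}|^2-\nu^{-1/2}|A_{j-1}|\ge|A_{j-1}|^2/2.$$
Hence a suitable $\theta_j$ exists.

Pick $\omega_0\in A_d$. All $2^d$ frequencies $\omega_0+\sum_{j\in J}\theta_j$, $J\subseteq\{1,\dots,d\}$, belong to $A$. Let $y_1$ be the sum of their wave packets, and let
$$y_0(t)=e^{i\omega_0t}\,\Psi(t)\prod_{j\le d}(1+e^{i\theta_jt}).$$
Then $\|y_1-y_0\|_r\le2^dx^{-2}\|\Psi\|_r\le2x^{-1}\|y_0\|_r$.

Consider the set of times $S=\{t\in I:R_d(t)\ge2^{d\Lambda'(b)}\}$. The estimates for the three sums $Z_d$ yield
$$|S|\le2|I|\,2^{-d\gamma(b)},$$
$$\sum_{t\notin S}|y_0(t)|^r\le2^{d(r-b)\Lambda'(b)}\sum_t|\Psi(t)|^rR_d(t)^b\le4\cdot2^{-dr\kappa_r(b)}\|y_0\|_r^r.$$

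The real or imaginary part of $y_1$ has at least half the norm of $y_1$ on $S$. Shift this part so that $I$ lies in the interior, and restrict it to $[1,L]$. Lemma 1 shows that the result $y$ lies in $\mathscr B|_L$. Let $\mathcal C$ contain all entries at the shifted times $S$. Since $2^d\ge x/(2B^3)$, the strict inequalities for $\gamma$ and $\kappa$ absorb all constants and powers of $B$. ∎

**Corollary 1.** Under the assumptions of Theorem 1, let $k\ge q\nu x^{-\gamma}$.

1. If $r=1$, there is a noiseless attack on at most $k$ interior entries for which $\bar w$ does not minimize (3).
2. Any decoder with $\ell_r$ gain $Q$ against $k$ entries has $Q\ge x^\kappa$.

*Proof.* For the first statement, take $f=y|_{\mathcal C}$. The trajectory $\bar w+y$ has cost $\|y|_{\mathcal C^c}\|_1$, which is less than the cost $\|y|_{\mathcal C}\|_1$ of $\bar w$.

For the second, consider $w=y|_{\mathcal C^c}$. This is a noiseless attacked copy of $y$, so the decoder returns $y$. It is also a noisy copy of the zero trajectory. Hence $\|y\|_r\le Q\|y|_{\mathcal C^c}\|_r\le Qx^{-\kappa}\|y\|_r$. ∎

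**Remark 1.** Take $r=2$ and $b$ close to $2$. A bounded $\ell_2$ gain on long records then forces $k=O(q\nu/x^{0.442})$, with Proposition 1 covering bounded $x$. Taking $b$ close to $0$ instead shows that tolerating a fixed fraction of $q\nu$ entries forces a gain of at least $x^{1/2-o(1)}$ as $x\to\infty$. Both statements apply to brute force as well.

## V. Systems with Computationally-Efficient Reconstruction

We give each channel an independent random phase response, in the spirit of random convolution [14]. Fix $0<\delta<1/10$. In Lemmas 3–5, $C$ is absolute, and other dependences are shown by subscripts.

### A. Random phases

Let $D$ be a $q\times q$ diagonal matrix with independent entries uniform on the unit circle. The first lemma uses the splitting of a vector into large and small coordinates from [15].

**Lemma 3.** There are $\beta,\lambda>0$, depending only on $\delta$, and a real orthogonal projector $P$ of rank $m$ such that $Y=P-\frac mq\mathrm{Id}$ has the following properties.

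1. $\|Y_{A,A}\|\le\delta$ whenever $|A|\le\beta q$.
2. For $z\in\mathbb C^q$, define
$$X_\pm(D,z)=\pm z^*DYD^*z+\max_{|A|\le\beta q}\|(DYD^*z)|_A\|^2.$$
Then $\mathbb E\,e^{tX_\pm(D,z)}\le e^{5\delta t\|z\|^2}$ whenever $t\ge0$ and $t\|z\|^2\le\lambda q$.

*Proof.* First suppose that $q\ge q_0(\delta)$ is large. For a uniformly random $P$ and a real unit vector $u$, concentration on the sphere gives $\Pr(|u^\top Yu|>\delta/2)\le2e^{-c\delta^2q}$. Take a union bound over $1/4$-nets of coordinate spheres. This gives $\beta'=\beta'(\delta)>0$ and a projector $P$ with $\|Y_{A,A}\|\le\delta$ for all $|A|\le2\beta'q$.

Let $\|z\|=1$. At most $\beta'q$ coordinates of $z$ exceed $(\beta'q)^{-1/2}$ in modulus. Condition on the phases at these coordinates. For a fixed matrix $F$ with $\|F\|\le1$, the function $\|FD^*z\|$ is convex and $(\beta'q)^{-1/2}$-Lipschitz in the other phases.

Talagrand's inequality [16, Thm. 2.1.13] states that a convex $1$-Lipschitz function of independent variables in the unit disc deviates from its mean by $t$ with probability at most $Ce^{-ct^2}$. So $\|FD^*z\|$ is within $\delta$ of its conditional root mean square, except with probability $Ce^{-c\delta^2\beta'q}$.

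For $F=P$, the conditional mean square is within $\delta$ of $m/q$. For $F$ consisting of the rows of $Y$ in a set $A$ with $|A|\le\beta q$, it is at most $\delta^2+\beta/\beta'\le2\delta^2$, provided $\beta\le\delta^2\beta'$. There are at most $e^{q\beta\ln(e/\beta)}$ such sets. For small $\beta$, it follows that $\Pr(X_\pm>4\delta)\le e^{-c_\delta q}$.

Since $X_\pm\le2$, the choice $\lambda=c_\delta/2$ gives
$$\mathbb Ee^{\lambda qX_\pm}\le e^{4\delta\lambda q}+1\le e^{5\delta\lambda q}$$
for large $q_0$. Jensen's inequality covers smaller $t$, and homogeneity covers general $z$.

For $q<q_0$, choose $P$ with constant diagonal $m/q$, using the Schur–Horn theorem. Decrease $\beta$ below $1/q_0$ and $\lambda$ below $\delta/q_0$. Only $A=\emptyset$ then occurs. For unit $z$, the variable $X_\pm$ is centered and bounded by $1$ in modulus, so Hoeffding's lemma applies. ∎

For an array $y\in\mathbb C^{q\times M}$, write $\mathcal Fy(j)=M^{-1/2}\sum_ty(\cdot,t)e^{-2\pi ijt/M}$. The next proof adapts the hierarchical descent method of Burstein, Iosevich and Krause [17], with the norm potential of [18]. Using it with Lemma 3 replaces their factor $\ln M$ by $1+(\ln M)/q$.

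**Lemma 4.** Let $2\le M\le\nu$ and $\alpha=c_\delta/(x\ln x)$, with $c_\delta$ sufficiently small. Let $D_j$, $j\in J\subseteq\mathbb Z_M$, be independent copies of $D$. With probability at least $1-1/M$,
$$\sum_{j\in J}X_\pm(D_j,\mathcal Fy(j))\le C\delta\|y\|^2$$
for both signs and all arrays $y$ with at most $\alpha M$ nonzero entries in each row.

*Proof.* Let $\|y\|=1$, $\sigma=\ln(1/\alpha)\ge2$ and $V=8\alpha\sigma$. Use the real inner product on arrays. For an array $\xi$ with rows $\xi_a$, define
$$\Phi(\xi)=\tfrac12(\alpha M)^{1-2/\sigma}\sum_a\|\xi_a\|_\sigma^2.$$
Hölder's inequality gives $\Phi(\xi)-\langle y,\xi\rangle\ge-1/2$.

A *test* is an array $\chi(a,t)=M^{-1/2}u_ae^{2\pi ijt/M}$, where $j\in\mathbb Z_M$ and $u$ belongs to a fixed $1/2$-net of the unit sphere in $\mathbb C^q$. There are at most $25^qM$ tests, and each has $\Phi(\chi)=e^2\alpha/2$. The second derivative of $\frac12\|\cdot\|_\sigma^2$ in a direction $h$ is at most $(\sigma-1)\|h\|_\sigma^2$. Therefore,
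$$\Phi(\xi+t\chi)\le\Phi(\xi)+t\langle\nabla\Phi(\xi),\chi\rangle+t^2V/2.$$

Start from $\xi=0$ and run stages $l=0,1,\dots$, with $\epsilon_l=2^{-l}\sqrt V$. In stage $l$, as long as some test satisfies $\langle y-\nabla\Phi(\xi),\chi\rangle>\epsilon_l$, add $(\epsilon_l/V)\chi$ to $\xi$. Each update lowers $\Phi(\xi)-\langle y,\xi\rangle$ by at least $4^{-l}/2$. The numbers $N_l$ of updates thus satisfy $\sum_l4^{-l}N_l\le1$.

Let $z_l=\mathcal F\nabla\Phi(\xi)$ at the end of stage $l$. Then $\|\mathcal Fy(j)-z_l(j)\|\le2\epsilon_l$ for all $j$. Let $J_l$ contain those $j\in J$ for which $l$ is the first stage with $\|z_l(j)\|\ge\epsilon_l/\delta$. These sets cover all $j\in J$ with $\mathcal Fy(j)\ne0$. The set $J_0$ is empty, because $\|\mathcal Fy(j)\|\le\sqrt\alpha\le\epsilon_0$.

For $j\in J_l$, the definition and a comparison with stage $l-1$ give
$$\|\mathcal Fy(j)-z_l(j)\|\le2\delta\|z_l(j)\|,\qquad\|z_l(j)\|\le3\epsilon_l/\delta.$$
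In particular, $\sum_l\sum_{j\in J_l}\|z_l(j)\|^2\le2$. Also,
$$|X_\pm(D,z)-X_\pm(D,z')|\le2(\|z\|+\|z'\|)\|z-z'\|.$$
So replacing $\mathcal Fy(j)$ by $z_l(j)$ on each $J_l$ changes our sum by at most $C\delta$.

Record the tests used through stage $l$, with a marker after each stage. This gives a word of length $h_l=N_0+\dots+N_l+l+1$ over an alphabet of size at most $\mathsf a=25^qM+1$. The word determines $z_l$ and $J_l$, and the procedure does not involve the $D_j$.

For each word that can occur, apply Lemma 3 with $t=\lambda q\delta^2/(9\epsilon_l^2)$. By Markov's inequality,
$$\sum_{j\in J_l}X_\pm(D_j,z_l(j))\le5\delta\sum_{j\in J_l}\|z_l(j)\|^2+\frac{9\epsilon_l^2h_l\ln(4M\mathsf a)}{\lambda q\delta^2},$$
except with probability $(4M\mathsf a)^{-h_l}$. Over all words and both signs, the failure probability is at most $2\sum_{h\ge1}(4M)^{-h}\le1/M$.

Finally, $\ln(4M\mathsf a)\le Cqx$ and $\sum_l4^{-l}h_l\le4$. Summing over $l$ gives the bound $10\delta+C\lambda^{-1}\delta^{-2}xV$. Since $xV\to0$ as $c_\delta\to0$, uniformly for $x\ge2$, the result follows. ∎

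### B. Realization with finite order

Put $l_0=\lceil1+\ln m\rceil$ and $N=l_0n$.

**Lemma 5.** Let $\rho<1$, $m\le\rho q$ and $\nu\ge\nu_0(\rho)$. There are $\mathscr B\in\mathscr L(q,m,n)$, an integer $s$ with $c_\rho q\nu/(x\ln x)\le s\le qn$, and a convolution operator $T$ on $\ell_2(\mathbb Z;\mathbb R^q)$ such that:

1. The kernel of $T$ is supported in $[-N,N]$, and $\|T\|\le C_\rho$.
2. $\|T_{S,S'}\|\le1/30$ whenever $|S|,|S'|\le s$.
3. Every $y\in\mathscr B|_L$, extended by zero, satisfies $(Ty)(t)=y(t)$ for $N<t\le L-N$.

*Proof.* Let $M=2\lfloor c\delta\nu\rfloor$ for a small absolute $c$, and let $\omega_j=2\pi j/M$. Choose $D(\omega_j)$, $0<j<M/2$, as independent copies of $D$, and set $D(0)=D(\pi)=\mathrm{Id}$. Between consecutive nodes, move each diagonal entry at constant speed along a shortest arc. Extend by $D(-\omega)=\overline{D(\omega)}$. Both $D(\omega)$ and $Y(\omega)=D(\omega)YD(\omega)^*$ are $M$-Lipschitz.

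*Step 1: periodic arrays.* Fix an offset $\theta\in[0,2\pi/M)$. Set aside the four cells $[\omega_j,\omega_{j+1}]$ that touch $0$ or $\pi$. Divide the other cells into four classes, by half-circle and by the parity of $j$. Within each class, the matrices $D(\omega_j+\theta)$ are independent, and by rotation invariance they are copies of $D$.

Apply Lemma 4 to each class at $\lceil1/\delta\rceil$ equally spaced offsets. For large $M$, some realization satisfies all these estimates, and we fix it. For the arrays in that lemma, the four omitted cells add at most $8\alpha\|y\|^2\le\delta\|y\|^2$.

Let $s=\lfloor\alpha\beta qM/2\rfloor$, and let $y$ be a unit array with at most $2s$ nonzero entries. Write $y=y'+y''$, where $y''$ consists of the rows with more than $\alpha M$ nonzero entries. There are at most $\beta q$ such rows. Expand
$$\mathcal Q_\theta(y)=\sum_j\mathcal Fy(j)^*\,Y(\omega_j+\theta)\,\mathcal Fy(j).$$
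At the chosen offsets, the bounds for $X_\pm$ show that the term in $y'$ has modulus at most $C\delta$. Their average and the Cauchy–Schwarz inequality bound the cross terms by $C\sqrt\delta$. Lemma 3 bounds the term in $y''$ by $\delta$. By Lipschitz continuity, $|\mathcal Q_\theta(y)|\le C\sqrt\delta$ at every offset.

*Step 2: sequences on $\mathbb Z$.* Let $\mathbf Y$ be the real symmetric convolution operator with symbol $Y(\omega)$. For a sequence $y$ with at most $2s$ nonzero entries, define the array
$$y_\theta(t')=\sum_{t\equiv t'\ (\mathrm{mod}\ M)}y(t)e^{-i\theta t}.$$
It also has at most $2s$ nonzero entries. By Parseval's identity, the averages of $\mathcal Q_\theta(y_\theta)$ and $\|y_\theta\|^2$ over $\theta\in[0,2\pi/M)$ are $\langle y,\mathbf Yy\rangle$ and $\|y\|^2$. Thus $\|\mathbf Y_{S,S'}\|\le C\sqrt\delta$ whenever $|S|,|S'|\le s$.

*Step 3: the system.* Jackson's theorem approximates each diagonal entry of $D(\omega)$ by a trigonometric polynomial $\hat h_a$ of degree at most $\nu/2$, with uniform error $CM/\nu\le\delta$. Symmetrizing makes the coefficients real. Write $P=UU^\top$ with $U^\top U=\mathrm{Id}$, and set
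$$\hat H=\operatorname{diag}(\hat h_a)U,\qquad E=\mathrm{Id}-\hat H^*\hat H.$$
Then $\|E\|\le3\delta<1/e$, so $\hat H$ has rank $m$. Let $\mathscr B$ be the system of signals $H*v$. Define
$$\Pi=\hat H(\mathrm{Id}-E)^{-1}\hat H^*,\qquad\Delta=\det(\mathrm{Id}-E^{l_0}),\qquad\hat T=\mathrm{Id}-\frac qp\,\Delta\,(\mathrm{Id}-\Pi).$$
The identity
$$\Delta\,(\mathrm{Id}-E)^{-1}=\det(\mathrm{Id}+E+\dots+E^{l_0-1})\operatorname{adj}(\mathrm{Id}-E)$$
shows that $\hat T$ is a trigonometric polynomial of degree at most $l_0m\nu\le N$. Since $\hat T\hat H=\hat H$, the third statement holds.

Finally, $m\|E\|^{l_0}\le3\delta$ gives $|\Delta-1|\le C\delta$. Also, $\|\Pi-D(\omega)PD(\omega)^*\|\le C\delta$. Hence $\|T-\frac qp\mathbf Y\|\le C\delta q/p$. Since $q/p\le1/(1-\rho)$, a sufficiently small $\delta=\delta(\rho)$ gives the other two statements. ∎

### C. Performance analysis with noisy data

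**Theorem 2.** Let $\rho<1$, $m\le\rho q$ and $\nu\ge\nu_0(\rho)$. There is $\mathscr B\in\mathscr L(q,m,n)$ such that the following hold for all $L$, all $\tau\ge N\ln(qn)$ and all $k\le c_\rho q\nu/(x\ln x)$.

1. Every minimizer of (3) satisfies $\|\tilde w-\bar w\|_1\le4\|\eta\|_1$. This remains true if the interior attack is allowed $k$ entries in every $N$ consecutive samples.
2. Under (1), every minimizer of (2) satisfies $\|\tilde w-\bar w\|_2\le C_\rho\|\eta\|_2$.

*Proof.* Take the system from Lemma 5, with $2k\le s$. Let $y=\tilde w-\bar w$, extended by zero. We may assume that the interior is nonempty, since otherwise both bounds follow from the triangle inequality.

Partition time into blocks of length $N$. Let $b_i$ be the $\ell_1$ norm of $y$ on block $i$. Let $a_i$ be $\sqrt s$ times its largest $\ell_2$ norm on at most $s$ entries of that block.

Sort the entries of block $j$ by decreasing modulus into groups of size $s$. The $\ell_2$ norms of these groups sum to at most $(a_j+b_j)/\sqrt s$. For every block $i$ inside $(N,L-N]$, Lemma 5 therefore gives
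$$a_i\le\frac1{30}\sum_{|j-i|\le1}(a_j+b_j).$$
For the other blocks, we use $a_i\le\sqrt s\,b_i$.

Let $\lambda_i=2^{-d_i}$, where $d_i$ is the distance from $i$ to the nearest index of a block meeting the interior. Blocks not inside $(N,L-N]$ have $d_i\ge\tau/N-2$. For them,
$$\lambda_i\sqrt s\le4(qn)^{1/2-\ln2}\le1/24$$
when $\nu_0$ is large. Since $\sum_{|i-j|\le1}\lambda_i\le5\lambda_j$, the sum $\Sigma=\sum_i\lambda_ia_i$ satisfies
$$\Sigma\le\tfrac16(\Sigma+\|y\|_1)+\tfrac1{24}\|y\|_1.$$
It follows that $\|y|_{\mathcal C}\|_1\le\Sigma\le\|y\|_1/4$.

Optimality in (3) gives $\|f+\eta-y\|_1\le\|f+\eta\|_1$. Hence
$$\tfrac12\|y\|_1\le\|y|_{\mathcal C^c}\|_1-\|y|_{\mathcal C}\|_1\le2\|\eta\|_1,$$
which proves the first statement.

For the second, let $S$ be the union of $\mathcal C$ and the set discarded in (2). The optimal value is at most $\|\eta\|_2$, so $\|y|_{S^c}\|_2\le2\|\eta\|_2$. Lemma 5 gives $\|y|_S\|_2\le\frac1{30}\|y|_S\|_2+C_\rho\|y|_{S^c}\|_2$, completing the proof. ∎

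We can now answer the question from the introduction.

**Theorem 3.** Let $\rho<1$ and $0<\gamma<\log_2(\pi/e)$. If $m\le\rho q$ and $\nu\ge\nu_0(\rho)$, then
$$c_\rho\,q\nu\le K_0\le q\nu,\qquad\frac{c_\rho}{x\ln x}\le\frac{K_1}{K_0}\le\frac{C_{\rho,\gamma}}{x^\gamma}.$$
In particular, along any sequence of such parameters with $\rho$ fixed, $K_1/K_0$ stays bounded away from zero if and only if $q=\Omega(\ln\nu)$.

*Proof.* Proposition 1 gives the bounds for $K_0$. Theorem 2 with $\eta=0$ gives the lower bound for $K_1$. For $x\ge x_0$, the upper bound follows from Corollary 1 with $r=1$ and $b$ close to $1$. For $x<x_0$, it follows from Proposition 1. ∎

**Remark 2.** Theorem 3 allows $m$ to grow with $q$, so it also covers periodic systems. Stacking $\ell$ consecutive samples identifies $\ell$-periodic behaviors with LTI behaviors on $\ell q$ channels. Consider those whose stacked version has $\ell m$ inputs and order at most $n$, with $q,m$ fixed and $n/\ell$ large. The best of them have a bounded gap between (2) and (3) exactly when $\ell=\Omega(\ln n)$.

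## VI. Conclusion

Away from the ends of a record, brute force can correct a number of entries proportional to the system order. With a fixed number of channels and at least one input, no LTI system allows the $\ell_1$ relaxation, or any decoder with bounded $\ell_1$ or $\ell_2$ noise gain, to do so. For the best systems the loss is polylogarithmic. When $m/q$ is bounded away from one, logarithmically many channels remove it.

We have not determined the exact power of $x$ in Theorem 3, for which our bounds are $\log_2(\pi/e)$ and $1$. The constants are not optimized, so the results describe growth rates and do not give numerical limits for small plants. The systems in Theorem 2 are random, and an explicit construction is left open.
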